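# Profile-Flow: Tight End-to-End Transformer Verification at the Price of Attention Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softmax row can be optimized exactly over a score box. A certificate assembled from such rows still loses score correlations, score–value coupling, agreement between rows, and precision in later layers. We show that all of these losses together can be brought below any prescribed $\varepsilon$, and we determine the cost. It is governed by the *attention overlap* $\kappa$, which sums over keys the largest weight each key can receive from a non-local query. For transformers of fixed depth with Lipschitz components, our deterministic verifier Profile-Flow returns a sound lower bound on the worst-case margin and an input that attains it within $\varepsilon$. With a bounded number of substitutes or pixels per token, it runs in time $2^{\tilde O(\kappa/\varepsilon^2)}$ times a polynomial in sequence length and width. The guarantee holds at every perturbation radius, and $\kappa$ need not be known. Under the Exponential Time Hypothesis (ETH), the powers of both $\kappa$ and $1/\varepsilon$ in the exponent are optimal, already for two layers. For unmasked attention on $K$ tokens, this yields a sharp threshold for polynomial-time verification at score range $(1+o(1))\ln\ln K$.

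## 1 Introduction

When a transformer verifier fails to certify an input, either the model or the verifier may be at fault. Telling the two apart requires a bound that is provably close to the true worst case. This paper asks when such a bound can be computed without searching through exponentially many combinations of tokens.

**Table 1.** Guarantees for softmax attention on $K$ tokens with $q$ choices per token. The last row suppresses parameters that appear in Theorem 4.2.

| Method | Scope | Gap to the worst case | Cost |
|---|---|---|---|
| Vertex-Softmax [1] | One row, score box, fixed values | Zero | $O(K\log K)$ |
| Moment relaxations [2, 3] | Any depth | Second order as the radius tends to zero | One conic program |
| Feng and Stiller [4] | Local layers and one final head | Exact decision | Polynomial for a fixed receptive field |
| Enumeration | Any depth | Zero | $q^K$ evaluations |
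| Profile-Flow | Any fixed depth, global heads in every layer | Any prescribed $\varepsilon$, at every radius | $2^{\tilde O(\kappa/\varepsilon^2)}\,\mathrm{poly}(K)$ |

Rezazadeh and Gholami Davoodi [1] solve
$$\min_{\ell\le s\le u}c^\top\operatorname{softmax}(s)$$
exactly. They identify four sources of slack that survive: correlated scores, values that move with the scores, rows whose worst cases are incompatible, and nonlinear suffixes. They leave open how to pass from this local exactness to global tightness. Removing the slack entirely is hard in general [2, 4], so an answer must identify the property of attention that makes it affordable.

That property is overlap. Distant tokens interact only through attention outputs. Once a table of these outputs is fixed, each token can be evaluated separately, and the condition that the table is correct becomes a system of equations that are additive over tokens. If the rows draw on a common pool of keys, a short list of tables approximates all inputs. A convex flow problem then decides, up to a small error, whether a listed table comes from a real input.

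**Contributions.**

- We give a sound, $\varepsilon$-tight verifier for multi-layer, multi-head transformers with residual connections, normalization and MLPs (Theorem 4.2). It handles synonym sets, substitution budgets, regular languages and pixel boxes. Sharp local attention does not count toward the overlap.
- We show that the verifier can find and certify the attention bounds it needs (Proposition 4.1). Its cost therefore depends on the true overlap, however loose the available score boxes are.
- We prove ETH lower bounds that match the exponent $\kappa/\varepsilon^2$ up to a power $1-o(1)$ and locate the score-range threshold (Theorems 5.1 and 5.2).

**Positioning.** Bound propagation for transformers [5, 6, 7] is sound but does not deliver a prescribed accuracy. Ataei [2, 3] proves that moment relaxations have a second-order gap at small radii, and that a single head is NP-hard to certify when a query and a key range over high-dimensional boxes. Feng and Stiller [4] give exact certification over automaton-defined domains for local layers followed by one head. They also prove coNP-completeness for two global layers. To our knowledge, no earlier verifier reaches arbitrary additive accuracy through several global layers in time polynomial in length and width. Our method builds on exhaustive sampling for dense constraint satisfaction [8]. Appendix A credits the other ingredients.

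## 2 Problem Setup

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $K,L,H,d$ | Tokens, layers, heads per layer, bound on dimensions |
| $q,W$ | Alphabet size and width of the graph describing the inputs |
| $\Lambda,\Gamma$ | Component Lipschitz bound, and $\Gamma=(10\Lambda^2)^L$ |
| $\varepsilon$ | Accuracy of the certificate (not a perturbation radius) |
| $\kappa_w$ | Attention overlap outside a window of radius $w$ |
| $\alpha,A$ | An envelope for the attention weights, and its mass |

**Inputs.** Let $\Sigma$ be an alphabet of size $q\ge2$. The nonempty input set $\mathcal X\subseteq\Sigma^K$ is given by a directed graph with node levels $0,\dots,K$. There are at most $W$ nodes per level, one source and one sink. The edges *at position $j$* go from level $j-1$ to level $j$ and carry letters, with distinct letters on parallel edges. The set $\mathcal X$ consists of the words read along source–sink paths. Independent substitutions have $W=1$, and a budget of $k$ substitutions has $W\le k+1$.

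**Networks.** States lie in normed spaces of dimension at most $d$. For layers $t=1,\dots,L$ and heads $h=1,\dots,H$, set
$$
\begin{aligned}
z_i^0&=E_i(x_i), &
s_{ij}^{th}&=S_{ij}^{th}(z_i^{t-1},z_j^{t-1}),\\
a_i^{th}&=\operatorname{softmax}(s_i^{th}), &
o_i^{th}&=\sum_j a_{ij}^{th}V_{ij}^{th}(z_j^{t-1}),\\
z_i^t&=\Phi_i^t(z_i^{t-1},o_i^{t1},\dots,o_i^{tH}), &
m(x)&=\Psi(z_\star^L).
\end{aligned}
$$
Here $\star$ is the readout position and $m$ is the scalar margin. Each row has a fixed nonempty set of visible keys, and the other keys have score $-\infty$. Values lie in the Euclidean unit ball. The maps $S,V,\Phi,\Psi$ are $\Lambda$-Lipschitz for a given $\Lambda\ge1$, where a tuple of arguments carries the maximum of the component distances. All maps can be evaluated in polynomial time. We count real-arithmetic operations and treat finite precision in Appendix D.

A standard block with stabilized layer normalization has this form. Its queries, keys and values are bounded Lipschitz functions of the state. The map $\Phi$ contains the value scale, output projection, residual connection and MLP. Without normalization, one first projects onto a ball containing all reachable states. Positional biases and rotary embeddings belong to $S$, and mean pooling is one further uniform head.

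An **$\varepsilon$-certificate** is a number $\underline m$ together with an input $\tilde x\in\mathcal X$ such that
$$\underline m\le\min_{x\in\mathcal X}m(x)\le m(\tilde x)\le\underline m+\varepsilon.$$
It proves robustness whenever the minimum exceeds $\varepsilon$, and gives a counterexample whenever the minimum is below $-\varepsilon$. Throughout, $0<\varepsilon\le1$.

For an integer $w\ge0$, the **overlap** is
$$\kappa_w=1+\sum_{j=1}^K\max\{a_{ij}^{th}(x): x\in\mathcal X,\ t\le L,\ h\le H,\ |i-j|>w\},$$
with empty maxima equal to zero. Uniform attention has $\kappa_0\le2$. Each attention sink contributes at most one, and attention inside the window contributes nothing. A head that sends every query to a different distant key has overlap of order $K$.

## 3 Tight Optimization under an Attention Envelope

An **envelope** is a vector $\alpha\in[0,1]^K$ with $\alpha_\star=1$ and
$$a_{ij}^{th}(x)\le\alpha_j\qquad\text{for all }x\in\mathcal X,\ t,\ h,\ i\ne j.$$
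Its mass is $A=\sum_j\alpha_j\ge1$. Score boxes supply an envelope, because the solver of [1] maximizes each attention weight over a box exactly. In this section an envelope is given. A loose one increases the running time and leaves the accuracy unchanged.

We measure token errors by how much of them an admissible row can collect:
$$\|e\|_\alpha=\max\Big\{\sum_j y_j|e_j|:0\le y\le\alpha,\ \sum_jy_j\le1\Big\}.$$
This seminorm is monotone on nonnegative vectors and satisfies
$$\|\mathbf 1\|_\alpha=1,\qquad |e_\star|\le\|e\|_\alpha\le\sum_j\alpha_j|e_j|.\tag{1}$$

A *row index* $\rho=(t,h,i,\xi)$ specifies a layer, a head, a query position and a letter for that position. A **profile** $\Pi$ assigns to each $\rho$ a reciprocal normalizer $\lambda_\rho\ge0$ and an output $o_\rho$ in the unit ball. It determines surrogate states, separately for each token:
$$\hat z_i^0(\xi)=E_i(\xi),\qquad \hat z_i^t(\xi)=\Phi_i^t\big(\hat z_i^{t-1}(\xi),(o_{(t,h,i,\xi)})_{h\le H}\big).$$

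To test a profile, put $c_{ij}=2\alpha_j$ for $j\ne i$ and $c_{ii}=2$. For a key letter $\zeta$, define the capped weight and the value
$$
b_{\rho j}(\zeta,\lambda)=\min\big\{\lambda\exp S_{ij}^{th}(\hat z_i^{t-1}(\xi),\hat z_j^{t-1}(\zeta)),\ c_{ij}\big\},\qquad
v_{\rho j}(\zeta)=V_{ij}^{th}(\hat z_j^{t-1}(\zeta)).
$$
For $j=i$ we replace $\zeta$ by $\xi$, so the diagonal term does not depend on the input. Invisible keys have weight zero. Write
$$\big(G_\rho(x,\lambda),N_\rho(x,\lambda)\big)=\sum_jb_{\rho j}(x_j,\lambda)\,\big(1,v_{\rho j}(x_j)\big).\tag{2}$$
The residual of a row, the residual of a token, and the **defect** are
$$
r_\rho(x)=\big(G_\rho(x,\lambda_\rho)-1,\ N_\rho(x,\lambda_\rho)-o_\rho\big),\qquad
R_i(x)=\max_{t,h,\xi}\|r_{(t,h,i,\xi)}(x)\|_2,\qquad
\Delta_\Pi(x)=\|R(x)\|_\alpha.
$$
Since $\|N_\rho\|_2\le G_\rho\le2A+2$, we always have
$$R_i(x)\le8A.\tag{3}$$

**Lemma 3.1 (Small defect implies an accurate margin).** For every profile $\Pi$ and every $x\in\mathcal X$,
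$$|m(x)-\Psi(\hat z_\star^L(x_\star))|\le\Gamma\,\Delta_\Pi(x).$$

The bound depends on neither $K$, $A$, nor the size of the scores. Now fix
$$\delta=\frac{\varepsilon}{30\Gamma},\qquad n=\Big\lceil\frac{512A}{\delta^2}\Big\rceil,\qquad \beta=\frac{\delta^2}{16g},\tag{4}$$
where $g$ is the least odd integer with $2^g\ge32A^2LHq/\delta$.

**Lemma 3.2 (A short list of profiles).** One can deterministically enumerate $K^{2L}q^{O(Lgn)}$ profiles such that every $x\in\mathcal X$ has $\Delta_\Pi(x)\le13\delta$ for some listed $\Pi$. Each profile takes time polynomial in $K,d,L,H,q,g,n$.

A listed profile may correspond to no input at all. To discard such profiles, we use the additivity of (2). Weighting each edge's term by its flow extends $r_\rho$ to an affine function of a unit source–sink flow $f$. The same formulas then define $R_i(f)$ and a convex function $\Delta_\Pi(f)$.

A flow may mix paths that behave very differently, so we pin it at a few positions. Scan $j=1,\dots,K$ while accumulating $\alpha_j$. Whenever the total exceeds $\beta$, declare $j$ a **checkpoint** and reset the total. There are at most $A/\beta$ checkpoints, and $\star$ is among them. Every maximal run of other positions has mass at most $\beta$. If $\sigma$ selects one edge at each checkpoint, let $\mathcal F_\sigma$ be the polytope of unit flows with value one on those edges.

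**Lemma 3.3 (Rounding).** Given $f\in\mathcal F_\sigma$ with $\Delta_\Pi(f)\le14\delta$, one can find in deterministic polynomial time a path through the edges of $\sigma$ whose word $x$ has $\Delta_\Pi(x)\le17\delta$.

> **Algorithm 1: Profile-Flow with a given envelope**
>
> 1. Consider every listed profile $\Pi$ and every $\sigma$ with $\mathcal F_\sigma\ne\emptyset$.
> 2. For each pair, find a flow $f$ that minimizes $\Delta_\Pi$ over $\mathcal F_\sigma$ to within $\delta$.
> 3. Keep the pair if $\Delta_\Pi(f)\le14\delta$. Its value is $\hat m=\Psi(\hat z_\star^L(\xi))$, where $\xi$ is the letter that $\sigma$ places at $\star$.
> 4. Take a kept pair of least value, and round its flow to $\tilde x$ by Lemma 3.3.
> 5. Return $\underline m=\hat m-13\Gamma\delta$ and $\tilde x$.

**Theorem 3.4 (Tightness under an envelope).** Algorithm 1 returns an $\varepsilon$-certificate in time
$$K^{2L}\,(qW)^{O(L\Gamma^2A\varepsilon^{-2}\log(\Gamma AqH/\varepsilon))}\,\mathrm{poly}(K,d),$$
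with absolute implied constants.

Appendix B contains the proofs.

## 4 The Profile-Flow Verifier

Propagated score boxes can be very wide in a deep network, so their envelope may have mass close to $K$ even when $\kappa_0$ is small. The verifier can avoid them by applying Algorithm 1 to its own attention weights.

It maintains a guess $\nu\in(0,\infty)^K$. For a row $i$ of some head and a visible key $j\ne i$, consider
$$T(x)=\sum_{k\text{ visible}}\min\{2\nu_je^{s_{ik}(x)-s_{ij}(x)},\ c_k\},\qquad c_k=2\nu_k\ \ (k\ne i),\quad c_i=2.\tag{5}$$
If $T(x)\ge1$, then $a_{ij}(x)\le2\nu_j$. If $T(x)<2$, then some key $k\ne i$ has $a_{ik}(x)>\nu_k$. Moreover, $T/(1+T)$ is the output of an attention row whose weights are at most $c_k$ by construction. The test can therefore be verified before the guess is known to hold in the current layer.

> **Algorithm 2: Envelope discovery**
>
> 1. Set $\nu_k=1/K$ for all $k$. Process the layers in increasing order.
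> 2. In the current layer, consider each head, each visible pair $i\ne j$, and each feasible pair of letters at $i$ and $j$. Compute a $1/7$-certificate for $T/(1+T)$ on the inputs having those letters.
> 3. If a lower bound is below $1/2$, evaluate the network at the returned input. Find $k\ne i$ with $a_{ik}>\nu_k$, double $\nu_k$, and repeat the current layer.
> 4. After the last layer, return $\alpha_k=\min\{1,2\nu_k\}$, with $\alpha_\star$ raised to one.

**Proposition 4.1 (Self-certified envelope).** Algorithm 2 returns an envelope of mass at most $4\kappa_0+1$. It makes $\mathrm{poly}(K,L,H,q)$ calls to Algorithm 1. Each call has at most $L$ layers, $2H$ heads, Lipschitz bound $2\Lambda$, and a valid envelope of mass at most $4\kappa_0+3$.

Local attention is removed by letting each token simulate its neighbors and absorb their local keys into its own diagonal key. This gives the main result.

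**Theorem 4.2 (End-to-end verification).** Fix $L$ and $\Lambda$. Given a transformer, an input set, a window $w$ and an accuracy $\varepsilon$, a deterministic algorithm returns an $\varepsilon$-certificate in time
$$(qW)^{O\left((w+1)^2\,\kappa_w\,\varepsilon^{-2}\log(\kappa_wqH/\varepsilon)\right)}\,\mathrm{poly}(K,d).$$
The algorithm is given no bound on $\kappa_w$ and is correct on every instance.

**Corollary 4.3 (Standard perturbation sets).** Fix $L,\Lambda,H,w$.

1. If $q$, $\kappa_w$ and $1/\varepsilon$ are bounded, word substitutions can be verified in time $\mathrm{poly}(K,d)$, with or without a budget.
2. Suppose the tokens are disjoint patches of $p$ pixels, the input set is any box in $[0,1]^{pK}$, and the embeddings are $\Lambda$-Lipschitz from $\ell_\infty$. Then an $\varepsilon$-certificate takes time $2^{O(p^2\kappa_w\varepsilon^{-2}\log^2(2\kappa_w/\varepsilon))}\,\mathrm{poly}(K,d)$.
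3. Fix also $q,W,\varepsilon$. Suppose attention is unmasked and has *score range* at most $D$, meaning that two scores in one row differ by at most $D$ on every input. Then an $\varepsilon$-certificate takes time $2^{O((D+1)e^D)}\,\mathrm{poly}(K,d)$.

The constructions and proofs are in Appendix C.

## 5 Lower Bounds

Neither the linear dependence on overlap nor the quadratic dependence on $1/\varepsilon$ can be replaced by a smaller power. This holds along the whole tradeoff between them.

**Theorem 5.1 (Optimality of the exponent).** Assume ETH, and fix $\vartheta\in[0,1]$ and $\eta\in(0,1)$. No deterministic algorithm computes $\varepsilon$-certificates for transformers with $\kappa_0\le\kappa$ in time
$$2^{O((\kappa/\varepsilon^2)^{1-\eta})}\,\mathrm{poly}(K).$$
This remains true for $L=H=\Lambda=q=2$ and $d=W=1$, on instances with $K=\mathrm{poly}(M)$, $\kappa=\Theta(M^\vartheta)$ and $\varepsilon^{-2}=\Theta(M^{1-\vartheta})$ for a size parameter $M$.

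The reduction lets one row test $b$ linear equations through a signed average. If many of them fail, the average typically has size about $b^{-1/2}$. Overlap $\kappa$ leaves room for about $\kappa$ such groups, so accuracy $\varepsilon$ tests about $\kappa/\varepsilon^2$ equations.

**Theorem 5.2 (Score-range thresholds).** Consider unmasked transformers with fixed $L\ge2$, $H\ge3$, $\Lambda,q,W$, and a sufficiently small fixed $\varepsilon$. Assume ETH for the negative statements, and fix $\eta>0$.

1. An $\varepsilon$-certificate can be computed in polynomial time for score range $(1-\eta)\ln\ln K$. This is impossible for score range $(1+\eta)\ln\ln K$.
2. For score range $\vartheta\ln K$ with $0<\vartheta\le1$, time $2^{K^{\vartheta+o(1)}}\mathrm{poly}(d)$ suffices. Time $2^{O(K^{\vartheta-\eta})}\mathrm{poly}(K,d)$ does not.

## 6 Limitations

These are complexity results. The constants make a literal implementation impractical, and we report no experiments. The time bound is doubly exponential in depth. Some such dependence is necessary under ETH: appending layers that double the margin turns the case $\vartheta=0$ of Theorem 5.1 into instances with constant overlap, constant accuracy and depth $O(\log M)$.

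Polynomial dependence on width presumes that $\Lambda$ stays bounded as the width grows. Accuracy is additive, so the theorem adds little at radii where a Lipschitz estimate already gives error $\varepsilon$. Heads that can retrieve sharply from arbitrary distant positions have large overlap and receive no speedup. Finally, our lower bounds do not settle the logarithmic factors or the dependence on alphabet size, patch size and window radius.

## 7 Conclusion

The slack that remains after exact score-box optimization can be removed to any additive accuracy through a whole transformer. At fixed depth, Lipschitz bound and token size, the exponent of the cost is essentially $\kappa/\varepsilon^2$, and ETH rules out a smaller power. Long contexts are therefore tractable when their long-range attention has small overlap. Whether models can be trained to have small overlap, and whether profiles can guide practical branch-and-bound, remain open.

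## Appendix A: Extended Related Work

The scheme of guessing a sample, solving a convex program and rounding is due to Arora, Karger and Karpinski [8]. Fotakis, Lampis and Paschos [9] trade its running time against density. Their objectives are low-degree polynomials with known coefficients. Here the interaction weights are normalized, depend on the input, feed into later layers, and must themselves be bounded. Clearing a denominator at a guessed value of the ratio is Dinkelbach's device, which [1] applies to one row.

Overlap is a form of total sensitivity [10]. Sensitivity sampling is used to compress attention in [11], and token subsampling is studied in [12]. Those works approximate a given context or token distribution, and do not optimize over inputs.

Our sampler is the median-of-averages construction of [13]. The rounding combines pessimistic estimators [14] with the hyperbolic-cosine potential of [15]. Golowich [16] proves that an exponent $\varepsilon^{-2}$ is necessary for free games, also using signed sums with limited independence. Our reduction uses the fourth-moment inequality [17] and tracks overlap together with accuracy.

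## Appendix B: Proof Details

Unmarked norms of values, outputs and residuals are Euclidean.

### B.1 Proof of Lemma 3.1

Fix $x\in\mathcal X$. Let $e_i^t$ be the distance between the surrogate state $\hat z_i^t(x_i)$ and the true state $z_i^t$, so that $e^0=0$.

Consider $\rho=(t,h,i,x_i)$. Write $e=e^{t-1}$ and $U=e_i+\|e\|_\alpha$. Let $a_j,v_j,o$ be the true weights, values and output of this row. Abbreviate $b_j=b_{\rho j}(x_j,\lambda_\rho)$, $\hat v_j=v_{\rho j}(x_j)$, $G=\sum_jb_j$ and $N=\sum_jb_j\hat v_j$. Sums run over visible keys. We claim that
$$\|o_\rho-o\|\le2R_i+5\Lambda U.\tag{6}$$
If $G>2$, then $R_i>1$, and (6) holds because both outputs lie in the unit ball. Assume $G\le2$.

*Step 1: compare the weights.* Let $\eta_j$ be the surrogate score minus the true score. Then $|\eta_j|\le\Lambda\max\{e_i,e_j\}$. For some $\lambda'\ge0$ independent of $j$,
$$b_j=\min\{\lambda'a_je^{\eta_j},c_{ij}\}.$$
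If $\lambda'\le1$, then $a_j\ge b_je^{-\eta_j}$, so $(b_j-a_j)_+\le b_j|\eta_j|$. If $\lambda'>1$, then $c_{ij}\ge a_j$ gives $b_j\ge a_j\min\{e^{\eta_j},1\}$, so $(a_j-b_j)_+\le a_j|\eta_j|$.

The off-diagonal parts of $a$ and $b/2$ are feasible in the definition of $\|\cdot\|_\alpha$. Hence
$$\sum_ja_j|\eta_j|\le\Lambda U,\qquad\sum_jb_j|\eta_j|\le2\Lambda U.$$
We also have
$$\|b-a\|_1=2\sum_j(b_j-a_j)_+-(G-1)=2\sum_j(a_j-b_j)_++(G-1).$$
In either case, therefore, $\|b-a\|_1\le|G-1|+4\Lambda U$.

*Step 2: compare the outputs.* The triangle inequality gives
$$\|o_\rho-o\|\le\|o_\rho-N\|+\|b-a\|_1+\sum_ja_j\|\hat v_j-v_j\|\le2R_i+4\Lambda U+\Lambda U,$$
which is (6).

*Step 3: pass through the layers.* By (6) and the Lipschitz bound on $\Phi$,
$$e_i^t\le2\Lambda R_i+5\Lambda^2\big(e_i^{t-1}+\|e^{t-1}\|_\alpha\big).$$
Taking seminorms gives $\|e^t\|_\alpha\le2\Lambda\Delta_\Pi(x)+10\Lambda^2\|e^{t-1}\|_\alpha$. By (1), the margin error is at most
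$$\Lambda\|e^L\|_\alpha\le2\Lambda^2\Delta_\Pi(x)\sum_{k=0}^{L-1}(10\Lambda^2)^k\le\Gamma\Delta_\Pi(x).\qquad\square$$

### B.2 Proof of Lemma 3.2

*Step 1: the sample space.* Choose a prime $P$ between $\max\{2K,n\}$ and twice that number. Define $\tau:\mathbb Z_P\to\{1,\dots,K\}$ by giving each position $j$ at least $\lceil P\alpha_j/(2A)\rceil$ residues. This requires at most $P/2+K\le P$ residues. The distribution $\pi$ of $\tau$ at a uniform residue satisfies $\pi_j\ge\alpha_j/(2A)$.

A *seed* $(u,u')\in\mathbb Z_P^2$ specifies positions $J_k=\tau(u+ku')$ for $k=1,\dots,n$. For a uniform seed these are pairwise independent with law $\pi$.

We use two facts from [18, Theorems 8.2 and 3.10].

- A fixed power of the Margulis–Gabber–Galil graph on $\mathbb Z_P^2$ has constant degree, and its nontrivial normalized eigenvalues have absolute value at most $1/32$.
- For a vertex set of density at most $1/32$, a stationary walk on this graph lies in the set at $k$ specified times with probability at most $16^{-(k-1)}$.

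So a walk with $g$ vertices has a majority of them in the set with probability at most
$$2^g\,16^{-(g-1)/2}=4\cdot2^{-g}.\tag{7}$$

*Step 2: the list.* For each layer, choose a walk of $g$ seeds and a letter for each of its $gn$ sampled positions. There are $(P^2\,2^{O(g)}q^{gn})^L\le K^{2L}q^{O(Lgn)}$ choices. Each defines a profile, one layer at a time, as follows.

Suppose the earlier layers are defined, and let $\rho$ be a row index of the current layer with query position $i$. A seed with letters $\zeta_1,\dots,\zeta_n$ gives
$$
(\tilde G(\lambda),\tilde N(\lambda))=b_{\rho i}(\xi,\lambda)\,(1,v_{\rho i}(\xi))
+\frac1n\sum_{k:J_k\ne i}\frac{b_{\rho J_k}(\zeta_k,\lambda)}{\pi_{J_k}}\,(1,v_{\rho J_k}(\zeta_k)).
$$
The function $\tilde G$ is continuous, nondecreasing and piecewise linear. Sort its breakpoints to find the least $\tilde\lambda$ with $\tilde G(\tilde\lambda)=1$. The seed *proposes* the pair $(\tilde\lambda,\tilde N(\tilde\lambda))$, or $(0,0)$ if there is no solution. A proposed output is zero or a convex combination of values, so it lies in the unit ball.

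Let $\lambda_\rho$ be the median of the $g$ proposed normalizers. Let $o_\rho$ be the first proposed output that lies within $6\delta$ of a majority of the proposed outputs, or zero if there is none.

*Step 3: one row is usually accurate.* Fix $x$. Draw the $L$ walks independently, and give each sampled position its letter in $x$. The resulting profile is on the list. Condition on the walks of the earlier layers. This fixes $G(\lambda)=G_\rho(x,\lambda)$ and $N(\lambda)=N_\rho(x,\lambda)$.

The caps of the visible keys sum to at least two, since they dominate twice a true attention row. So there are $\lambda_-<\lambda_+$ with $G(\lambda_\pm)=1\pm\delta$.

For fixed $\lambda$ and a uniform seed, the estimator is unbiased. For $j\ne i$ we have $b_{\rho j}\le4A\pi_j$. Pairwise independence therefore gives
$$\mathbb E\|(\tilde G,\tilde N)-(G,N)\|^2\le\frac1n\sum_{j\ne i,\ \pi_j>0}\frac{2b_{\rho j}^2}{\pi_j}\le\frac{8AG}{n}.$$
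Call a seed good if its error is less than $\delta$ at both $\lambda_-$ and $\lambda_+$. By Markov's inequality, the bad seeds have density at most $16A/(n\delta^2)\le1/32$.

A good seed has $\tilde G(\lambda_-)<1<\tilde G(\lambda_+)$, so $\tilde\lambda\in(\lambda_-,\lambda_+)$. All weights are nondecreasing in $\lambda$, which gives
$$\|\tilde N(\tilde\lambda)-\tilde N(\lambda_-)\|\le1-\tilde G(\lambda_-)\le2\delta.$$
Its proposed output is thus within $3\delta$ of $N(\lambda_-)$.

Suppose a majority of the seeds are good. Then $\lambda_\rho\in[\lambda_-,\lambda_+]$. Every good output qualifies as $o_\rho$, and every qualifying output is within $6\delta$ of a good one. Hence $\|o_\rho-N(\lambda_-)\|\le9\delta$. Also $|G(\lambda_\rho)-1|\le\delta$ and $\|N(\lambda_\rho)-N(\lambda_-)\|\le2\delta$. Together these give $\|r_\rho(x)\|\le12\delta$.

*Step 4: all rows.* Each position has $LHq$ row indices. By (1), (3) and (7),
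$$\mathbb E\,\Delta_\Pi(x)\le12\delta+8A\sum_i\alpha_i\cdot LHq\cdot4\cdot2^{-g}\le13\delta.$$
Some listed profile has defect at most this expectation. $\square$

### B.3 Proof of Lemma 3.3

*Step 1: independent pieces.* On each maximal run $I$ of non-checkpoints, $f$ is a unit flow between two fixed nodes. Decompose it into a convex combination of polynomially many paths. Choose one path per run, independently and with these probabilities. Together with $\sigma$ they form a source–sink path whose edge marginals are $f$. Let $x$ be its word.

For a row index $\rho$ at position $i$, put
$$Y_{\rho I}=\sum_{j\in I\setminus\{i\}}b_{\rho j}(x_j,\lambda_\rho)\,(1,v_{\rho j}(x_j)),\qquad Z_{\rho I}=Y_{\rho I}-\mathbb EY_{\rho I}.$$
Then $r_\rho(x)-r_\rho(f)=\sum_IZ_{\rho I}$. The first coordinate $y$ of $Y_{\rho I}$ is at most $2\beta$, and $\|Y_{\rho I}\|^2\le2y^2\le4\beta y$. The expected first coordinates sum over $I$ to at most $1+R_i(f)$. Therefore
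$$\|Z_{\rho I}\|\le6\beta,\qquad\sum_I\mathbb E\|Z_{\rho I}\|^2\le4\beta(1+R_i(f)).\tag{8}$$

*Step 2: a potential.* Let $\theta=\delta/(8\beta)$ and $\phi(y)=\cosh(\theta\|y\|)$. This function is smooth. Its Hessian has eigenvalues $\theta^2\cosh(\theta\|y\|)$ and $\theta\sinh(\theta\|y\|)/\|y\|$, both at most $\theta^2\phi(y)$. If $Z$ has mean zero and $\theta\|Z\|\le1/2$, Taylor's theorem gives
$$\mathbb E\phi(y+Z)\le\phi(y)\big(1+\tfrac12e^{1/2}\theta^2\,\mathbb E\|Z\|^2\big)\le\phi(y)\exp(\theta^2\,\mathbb E\|Z\|^2).\tag{9}$$
This applies to each $Z_{\rho I}$, since $6\beta\theta=3\delta/4$.

Process the runs in order, and track
$$\Xi=\sum_{\rho=(t,h,i,\xi)}\alpha_i\,\phi\Big(\sum_{I\text{ processed}}Z_{\rho I}\Big)\exp\Big(-\theta^2\sum_{I\text{ processed}}\mathbb E\|Z_{\rho I}\|^2\Big).$$
Initially $\Xi=ALHq$. By (9), some path in the decomposition of the next run does not increase $\Xi$. Find it by trying them all.

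*Step 3: the final defect.* Call position $i$ bad if one of its row indices has $\|r_\rho(x)-r_\rho(f)\|>\delta(1+R_i(f))$. By (8) and (4), that row contributes at least
$$\tfrac12\alpha_i\exp\big((1+R_i(f))(\theta\delta-4\theta^2\beta)\big)\ge\tfrac12\alpha_ie^g$$
to the final potential. The bad positions thus have mass at most $2e^{-g}ALHq$. By (1) and (3),
$$\Delta_\Pi(x)\le\Delta_\Pi(f)+\delta(1+\Delta_\Pi(f))+16A^2LHq\,e^{-g}\le14\delta+2\delta+\delta.\qquad\square$$

### B.4 Proof of Theorem 3.4

*Step 1: soundness.* Fix $x\in\mathcal X$ and a path that spells it. Lemma 3.2 gives a listed $\Pi$ with $\Delta_\Pi(x)\le13\delta$. Let $\sigma$ consist of the path's checkpoint edges. The path lies in $\mathcal F_\sigma$, so the pair $(\Pi,\sigma)$ is kept. By Lemma 3.1, its value is at most $m(x)+13\Gamma\delta$. Hence $\underline m\le m(x)$.

*Step 2: tightness.* For the selected pair, Lemmas 3.3 and 3.1 give
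$$m(\tilde x)\le\hat m+17\Gamma\delta=\underline m+30\Gamma\delta=\underline m+\varepsilon.$$

*Step 3: running time.* There are $K^{2L}q^{O(Lgn)}$ profiles and at most $(qW^2)^{16gA/\delta^2}$ choices of $\sigma$, where $g=O(\log(\Gamma AqH/\varepsilon))$. Each pair requires minimizing a convex function over a flow polytope to within $\delta$. Its Lipschitz constant is polynomially bounded, and its values and subgradients are computed by sorting the $R_i$. The ellipsoid method therefore takes polynomial time. Substituting (4) gives the stated bound. $\square$

### B.5 Proof of Theorem 5.1

We use the following standard consequence of sparsification [19] and quasilinear PCPs [20].

> Under ETH there are constants $\gamma\in(0,1)$ and $B\ge1$ with this property. Consider 3-CNF formulas with $M$ clauses, three distinct variables per clause, and at most $B$ occurrences of each variable. For no $\eta>0$ can a deterministic algorithm, in time $2^{O(M^{1-\eta})}$, distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.

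*Step 1: equations.* Take $\mathcal X=\{\pm1\}^K$, with $+1$ meaning true. Create a data token for each variable, whose state is its letter. For each clause $e$, add two such tokens $y_e,y'_e$ and one data token with constant state $1$. There are at most $6M$ data tokens. If the literals of $e$ have values $l_1,l_2,l_3$, put
$$u_e=l_1+l_2+l_3+y_e+y'_e-1.$$
This is a linear form in the data states with six coefficients $\pm1$. If the clause is true, some choice of $y_e,y'_e$ makes $u_e=0$. If it is false, then $|u_e|\ge2$ for every choice.

Let $k=\lceil M^\vartheta\rceil$ and $b=\lceil M/k\rceil$, so that $M\le kb\le2M$. Pad with zero forms and split the forms into $k$ groups of size $b$. Let $\Omega$ be an explicit four-wise independent family of uniform signs in $\{\pm1\}^b$, of size $\mathrm{poly}(b)$ [21].

*Step 2: the network.* Add a readout token, and one probe token for each group $I$ and each $\omega\in\Omega$. These tokens have initial state zero. Every value map clips the state to $[-1,1]$.

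For a probe, write $\sum_{e\in I}\omega_eu_e=\langle c,z^0\rangle$. Then $\|c\|_\infty\le B$ and $\|c\|_1\le6b$. In the first layer, its two heads put weights $(c_j)_+/(6b)$ and $(-c_j)_+/(6b)$ on data token $j$. Each head puts its remaining weight on the readout token. Constant scores and masks realize these weights. The probe's new state is the absolute difference of its two outputs, which equals $|\langle c,z^0\rangle|/(6b)\le1$.

In the second layer, the readout token averages the probes, and this average is the margin. All other rows see only themselves. The data tokens contribute at most $6M\cdot B/(6b)\le Bk$ to the overlap. The readout token contributes at most one, and so do the probes together. Thus $\kappa_0\le\kappa:=Bk+3$.

*Step 3: the gap.* A satisfiable formula gives minimum margin zero. Otherwise, fix any input and let $n_I\le b$ count the violated clauses in group $I$. For uniform $\omega\in\Omega$, the sum $X=\sum_{e\in I}\omega_eu_e$ has $\mathbb EX^2=\|u_I\|_2^2$ and $\mathbb EX^4\le3\|u_I\|_2^4$. Hölder's inequality, $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, gives
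$$\mathbb E|X|\ge\frac{\|u_I\|_2}{\sqrt3}\ge\frac{2\sqrt{n_I}}{\sqrt3}\ge\frac{2n_I}{\sqrt{3b}}.$$
Averaging over the groups,
$$m(x)\ge\frac1{6kb}\cdot\frac{2\gamma M}{\sqrt{3b}}\ge\frac{\gamma}{11\sqrt b}.$$

With $\varepsilon=\gamma/(12\sqrt b)$, an $\varepsilon$-certificate has $\underline m>0$ exactly in the unsatisfiable case. The parameters have the stated orders, and $\kappa/\varepsilon^2=\Theta(M)$. The supposed algorithm would distinguish the two cases in time $2^{O(M^{1-\eta})}$. $\square$

### B.6 Proof of Theorem 5.2

The upper bounds follow from Corollary 4.3(3). For the lower bounds, start with a formula as in B.5 and add unused variables to reach exactly $3M$.

*Step 1: the network.* Let $K$ be a multiple of $3M$, let $\mathcal X=\{\pm1\}^K$, and take each letter as its own embedding. Values again clip the state to $[-1,1]$. Split the tokens into $3M$ equal blocks, one per variable. Separately, assign $K/M$ tokens to each clause.

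Put $D=\ln(24M/\gamma)$. In the first layer, a token has one head for each literal of its clause. The head gives score $D$ to the block of that literal's variable and score zero elsewhere. The weight outside the block is at most $3Me^{-D}=\gamma/8$. Its output is therefore within $\gamma/4$ of the block's mean letter.

Multiply the three outputs by the signs of their literals, and let the new state be minus the largest result. The second layer averages all states uniformly, and the margin is one plus this average. All maps are 1-Lipschitz, no masks are used, and the score range is $D$.

*Step 2: the gap.* If the formula is satisfiable, fill each block according to a satisfying assignment. The margin is then at most $\gamma/4$.

Otherwise, take any input and call a variable true when its block mean is positive. Suppose first that the outputs equal the block means. Every token then contributes a nonnegative term to the margin, and tokens of violated clauses contribute at least one. The margin would be at least $\gamma$. Allowing for the output error, it is at least $3\gamma/4$. Any accuracy $\varepsilon\le\gamma/4$ separates the two cases.

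*Step 3: the length.* For part 1, take the least admissible $K$ with $(1+\eta)\ln\ln K\ge D$. Then $K=2^{O(M^{1/(1+\eta)})}$, so time $\mathrm{poly}(K)$ contradicts ETH. For part 2, we may assume $\eta<\vartheta$. Take the least admissible $K$ with $\vartheta\ln K\ge D$. Then $K=O(M^{1/\vartheta})$, so time $2^{O(K^{\vartheta-\eta})}$ contradicts ETH. $\square$

## Appendix C: Profile-Flow Construction Details

Unused heads in the constructions below see only their own token, so they do not affect envelopes or overlap.

### C.1 Proof of Proposition 4.1

The invariant is that $a_{ik}(x)\le2\nu_k$ in every completed layer, for all $x\in\mathcal X$ and $i\ne k$. Increasing $\nu$ preserves it.

*Step 1: the test.* Dropping the caps in (5) gives $T(x)\le2\nu_j/a_{ij}(x)$. So $T(x)\ge1$ implies $a_{ij}(x)\le2\nu_j$.

Conversely, suppose $a_{ik}(x)\le\nu_k$ for all $k\ne i$. Then $2\nu_je^{s_{ik}-s_{ij}}=2\nu_ja_{ik}/a_{ij}\ge2a_{ik}$, and $c_k\ge2a_{ik}$ for every $k$. Hence $T(x)\ge2$.

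*Step 2: a transformer for the test.* Let $t$ be the current layer. Restrict to $x_i=\xi$ and $x_j=\zeta$ by deleting edges of the input graph. Append a readout token with a fixed letter, invisible to the old tokens. Its initial state is $(E_i(\xi),E_j(\zeta))$, with the maximum norm.

Before layer $t$, the old tokens evolve as usual. The new token uses $2H$ heads to repeat rows $i$ and $j$, taking the queries from its own two components. By induction, its state equals $(z_i,z_j)$ after each of these layers.

In layer $t$, the old tokens see only themselves. The new token gives each key $k$ visible to the tested row the value $1$ and the score
$$\min\{s_{ik}-s_{ij}+\ln(2\nu_j),\ \ln c_k\}.$$
This score is a $2\Lambda$-Lipschitz function of the new token's state and $z_k^{t-1}$. The token gives itself score $0$ and value $0$. Its output is $T/(1+T)$, which we take as the margin.

The weight of key $k$ in this last row is at most $c_k$. Together with the invariant, this shows that $\min\{1,2\nu_k\}$ is an envelope once the entries at $i$, $j$ and the new token are set to one. Its mass is at most $2\sum_k\nu_k+3$.

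*Step 3: progress.* If every lower bound in a layer is at least $1/2$, then every test has $T\ge1$ on all inputs. Step 1 extends the invariant to that layer. If some lower bound is below $1/2$, the returned input has $T/(1+T)<9/14$, so $T<9/5$. Step 1 then provides the key required by Algorithm 2.

Let $\alpha_k^*$ be the $k$th maximum in the definition of $\kappa_0$. A coordinate is doubled only when $\nu_k<\alpha_k^*\le1$. Therefore $\nu_k\le\max\{1/K,2\alpha_k^*\}$ at all times, and $\sum_k\nu_k\le2\kappa_0$. There are at most $K(1+\log_2K)$ doublings, and each pass through a layer makes at most $HK^2q^2$ calls. The stated bounds follow. $\square$

### C.2 Proof of Theorem 4.2

For $w=0$, run Algorithm 2 and then Algorithm 1. Proposition 4.1 and Theorem 3.4 give the bound. For $w\ge1$, we build an equivalent instance whose overlap $\kappa'_0$ is at most $\kappa_w$.

*Step 1: the inputs.* Let $b=wL$. The new letter at position $i$ is $(x_{i-b},\dots,x_{i+b})$, with a fixed letter at positions outside the sequence. A node at level $i$ records an old node and the letters $x_{i-b+1},\dots,x_{i+b}$. An edge shifts this record by one position while following an old edge labeled $x_i$. Merge the first level into one source and the last level into one sink. The new words correspond bijectively to $\mathcal X$, with $q'=q^{2b+1}$ and $W'\le Wq^{2b}$.

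*Step 2: the network.* After layer $t$, token $i$ holds all states $z_k^t$ with $|k-i|\le w(L-t)$, under the maximum norm. For $t=0$ these are determined by its letter.

In layer $t$, token $i$ has one head for each such $k$ and each old head, and this head simulates row $k$. A visible key $j\ne i$ with $|j-k|>w$ keeps its old score and value. The query state is read from token $i$, and the key state from the center of token $j$.

Every remaining visible key has $j=i$ or $|j-k|\le w$, so its state is already held by token $i$. Merge these keys into the diagonal key. Its score is the log-sum-exp of their scores, and its value is their softmax-weighted average. If there are no such keys, mask the diagonal. The output and all unmerged weights are unchanged. Applying $\Phi$ componentwise completes the layer, and the margin is preserved.

*Step 3: the parameters.* Each off-diagonal weight on key $j$ is an old weight $a_{kj}$ with $|k-j|>w$. Hence $\kappa'_0\le\kappa_w$.

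Log-sum-exp is 1-Lipschitz in $\ell_\infty$. The softmax Jacobian $\operatorname{diag}(a)-aa^\top$ gives
$$\|\operatorname{softmax}(s)-\operatorname{softmax}(s')\|_1\le2\|s-s'\|_\infty.\tag{10}$$
The new maps are therefore $3\Lambda$-Lipschitz. Head counts and dimensions grow by a factor of at most $2b+1$. For fixed $L$, both $\log(qW)$ and $\log(\kappa_wqH/\varepsilon)$ grow by a factor $O(w)$. The case $w=0$ now gives the theorem. $\square$

### C.3 Proof of Corollary 4.3

Part 1 follows from $W\le K+1$.

For part 2, inequality (10) shows that one layer multiplies the largest state distance by at most $3\Lambda^2$. The margin is thus $\Lambda^2\Gamma$-Lipschitz in the pixels. Replace each patch box by a grid inside it with covering radius $\varepsilon/(2\Lambda^2\Gamma)$. Then $W=1$ and $\log q=O(p\log(2/\varepsilon))$, and restricting the inputs cannot increase overlap. Compute an $\varepsilon/2$-certificate on the grid and lower its bound by $\varepsilon/2$.

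For part 3, every attention weight is at most $e^D/K$, so $\kappa_0\le1+e^D$. $\square$

## Appendix D: Numerical Evaluation

The upper bounds also hold on a Turing machine, with polynomial overhead, if finite scores are polynomially bounded and the component maps can be evaluated to any requested precision in polynomial time. The instances of Section 5 meet these conditions.

The proofs of Lemmas 3.2 and 3.3 use only that visible exponentiated scores are positive and that values lie in the unit ball. They therefore apply to fixed rational approximations with those properties. Relative error $\delta'$ in the exponentiated scores and absolute error $\delta'$ in the values change each residual by $O(A\delta')$. Taking $\delta'$ to be a small multiple of $\delta/A$ changes every defect by at most $\delta$. It then suffices to subtract $14\Gamma\delta$ in Algorithm 1 and to set $\delta=\varepsilon/(32\Gamma)$.

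Algorithm 2 also has slack. The argument of C.1 shows that $T<9/5$ forces $a_{ik}>(10/9)\nu_k$ for some $k\ne i$. A key with $a_{ik}>\nu_k$ can therefore be identified at finite precision.
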